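\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\bfseries Random bistochastic matrices:\\ a short derivation of the Sinkhorn density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bistochastic matrices of order $N\geq2$, produced by the Sinkhorn algorithm from a random positive matrix with a density, are considered. Cappellini, Sommers, Bruzda and \.Zyczkowski found their distribution. For an input with independent symmetric Dirichlet columns they also expanded it to second order at the center of the Birkhoff polytope. We give a short proof of these results. The density comes from one block triangular Jacobian. In the Dirichlet case we integrate out the scale factors of the rows instead of those of the columns. All linear terms then cancel before any average is taken, and the expansion requires only the second moments of one Dirichlet vector. We also determine all Dirichlet parameters for which the quadratic term vanishes. For $N\geq3$ the choice is unique, and its cubic term is not zero.
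\end{abstract}

\section{Introduction}

A square matrix is \emph{stochastic} when its columns are probability vectors, and \emph{bistochastic} when its rows are probability vectors as well. The bistochastic matrices of order $N$ fill the \emph{Birkhoff polytope} $\mathcal B_N$. It has dimension $(N-1)^2$, and its center is the matrix $B^\star$ with all entries equal to $1/N$.

A convenient way to pick a random point of $\mathcal B_N$ is to draw a positive matrix and normalize its rows and columns in turn. Sinkhorn~\cite{S} proved that this process converges. The law of the limit was computed by Cappellini, Sommers, Bruzda and \.Zyczkowski~\cite{CSBZ}. Their central result concerns an input with independent Dirichlet columns. It gives the density near $B^\star$ up to second order, and it singles out a parameter $s^\star$ for which the density is locally flat.

The ensemble with equal parameters was later used by McCullagh~\cite{M}, under the name of doubly stochastic Dirichlet distribution. Large rescaled matrices are studied in~\cite{DLP}, and the uniform measure on $\mathcal B_N$ in~\cite{CDS}. We are not aware of a second derivation of the formulas of~\cite{CSBZ}.

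The original derivation introduces an auxiliary iteration and a functional which that iteration minimizes. The density is extracted from a product of delta functions weighted by the Hessian of the functional. Its expansion is then obtained by developing a logarithm and an exponential under a multiple integral, evaluating the resulting mixed moments, and inverting a circulant matrix.

The purpose of this note is to reach the same results without these steps. The main observation is that the input can be replaced by a matrix whose \emph{rows} are identically distributed, even if the columns have different parameters. Integrating over the scales of the rows gives a formula in which every product runs over numbers $1+y_i$ with $\sum_i y_i=0$ and a common exponent. The expansion of such a product can be read off at once.

Apart from textbook facts on gamma variables, the proof uses only Sinkhorn's theorem, which defines the ensemble. The gamma representation of the input appears already in~\cite{CSBZ}, and also in~\cite{M}. Exchanging the two groups of variables in a bilinear integral is a known device in the theory of Dirichlet averages~\cite{C,D}. Our contribution is to use this exchange for the present problem, and to give a direct proof of the Jacobian.

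The note is arranged in the following way. Section~2 computes the Jacobian. Section~3 gives the density (\ref{PW}), (\ref{PV}) for an arbitrary input density, and the product formula~(\ref{main}) for Dirichlet columns with arbitrary positive parameters. The central result of~\cite{CSBZ}, which is the expansion~(\ref{expansion}) with the constant~(\ref{Pstar}), is proved in Section~4 for every $N\geq2$, together with the flatness criterion~(\ref{flat}). Section~5 comments on the volume of $\mathcal B_N$, and Appendix~A treats the cubic term.

\section{How to split off the bistochastic part of a matrix?}

\subsection{Sinkhorn coordinates}

Throughout, $N\geq2$. Sinkhorn's theorem~\cite{S} states that every $N\times N$ matrix $G$ with strictly positive entries can be written as
\begin{equation}\label{sink}
G_{ij}=\alpha_i\,B_{ij}\,\beta_j ,\qquad \alpha_i,\beta_j>0,\quad B\in\mathcal B_N .
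\end{equation}
The matrix $B=S(G)$ is unique, and it is the limit of the alternating normalization of $G$. The vectors $\alpha,\beta$ are unique up to $(\alpha,\beta)\mapsto(\lambda\alpha,\beta/\lambda)$. In particular, rescaling the rows or columns of $G$ does not change $S(G)$. Once we fix $\beta_N=1$, the map $(\alpha,\beta,B)\mapsto G$ is a smooth bijection from $(0,\infty)^{2N-1}\times\operatorname{int}\mathcal B_N$ onto the set of positive matrices.

Densities on $\mathcal B_N$ refer to $\ud B=\prod_{i,j<N}\ud B_{ij}$. On the probability simplex we likewise omit the last coordinate, and we do so in each column of a stochastic matrix. We write
\[
X=B-B^\star,\qquad \|X\|^2=\sum_{i,j}X_{ij}^2 .
\]
All row and column sums of $X$ vanish, so that $B^\T B=B^\star+X^\T X$.

\subsection{The volume element}

We claim that in the coordinates~(\ref{sink})
\begin{equation}\label{jac}
\ud G=\Delta(B)\,\prod_{i=1}^N(\alpha_i\beta_i)^{N-1}\,\ud\alpha\,\ud\beta\,\ud B ,
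\qquad \Delta(B)=\frac1N\det(I-X^\T X),
\end{equation}
where $\beta_N=1$ and $\ud\beta_N$ is omitted.

Put $u_i=\ud\alpha_i/\alpha_i$ and $v_j=\ud\beta_j/\beta_j$, so that $v_N=0$. Differentiation of~(\ref{sink}) gives
\[
H_{ij}:=\frac{\ud G_{ij}}{\alpha_i\beta_j}=\ud B_{ij}+B_{ij}(u_i+v_j).
\]
Describe $H$ by its entries with $i,j<N$, its $N$ row sums and its first $N-1$ column sums. This substitution and its inverse have integer coefficients, so its determinant is $\pm1$. The row and column sums of $H$ are
\[
u+Bv\qquad\text{and}\qquad B^\T u+v ,
\]
and they do not involve $\ud B$. Hence the linear map $(\ud B,u,v)\mapsto H$ is block triangular, with an identity block for $\ud B$. Eliminating $u$ from the other block shows that its determinant is the leading minor $\det[L]_{N-1}$ of order $N-1$ of the matrix $L=I-B^\T B$. This minor is positive, because
\[
x^\T Lx=\sum_i\Big[\sum_jB_{ij}x_j^2-\Big(\sum_jB_{ij}x_j\Big)^2\Big]
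\]
is a sum of variances, which vanishes only for constant $x$. Restoring the factors $\alpha_i$ and $\beta_j$, we get~(\ref{jac}) with $\det[L]_{N-1}$ in place of $\Delta(B)$.

These two numbers agree, by a manipulation familiar from the matrix-tree theorem. We have $I-X^\T X=L+B^\star$, and all row and column sums of $L$ vanish. In $L+B^\star$, add the other rows to the last one, which becomes a row of ones. Subtract $1/N$ of it from each other row. Then add the other columns to the last one, which becomes $(0,\dots,0,N)^\T$. Thus $\det(I-X^\T X)=N\det[L]_{N-1}$, and~(\ref{jac}) is proved.

Since $\det(I-X^\T X)=\det(I-XX^\T)$, we also have $\Delta(B)=\Delta(B^\T)=\det[I-BB^\T]_{N-1}$. By transposition, (\ref{jac}) holds equally with $\alpha_N=1$ in place of $\beta_N=1$.

\section{Probability densities on the Birkhoff polytope}

Let $G$ have any density $W$ on the set of positive matrices. By~(\ref{jac}), the density of $S(G)$ is
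\begin{equation}\label{PW}
P(B)=\Delta(B)\int W\big(\{\alpha_iB_{ij}\beta_j\}\big)\prod_{i=1}^N(\alpha_i\beta_i)^{N-1}\,\ud\alpha\,\ud\beta .
\end{equation}
Here either $\alpha_N$ or $\beta_N$ is fixed at $1$, and the other $2N-1$ variables range over $(0,\infty)$.

Suppose instead that the input is a stochastic matrix $M$ with any density $V$. Multiply its columns by standard exponential variables $c_j$, independent of each other and of $M$. The resulting matrix has the same Sinkhorn limit, and its density is $W=V(M)\prod_jc_j^{1-N}e^{-c_j}$. In~(\ref{PW}) we then have $c_j=\beta_jz_j$, with $z_j=\sum_i\alpha_iB_{ij}$. Fix $\alpha_N=1$. The integral over $\beta_j$ equals $z_j^{-N}$, so
\begin{equation}\label{PV}
P(B)=\Delta(B)\int V\big(\{\alpha_iB_{ij}/z_j\}\big)\prod_{i=1}^N\frac{\alpha_i^{N-1}}{z_i^{N}}\;\ud\alpha_1\cdots\ud\alpha_{N-1}.
\end{equation}
Equations~(\ref{PW}) and~(\ref{PV}) are the general formulas of~\cite[Sec.~3]{CSBZ}. For the Dirichlet ensemble we return to~(\ref{PW}) and integrate in the opposite order.

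\subsection{Density induced by Dirichlet columns}

Recall the following standard facts~\cite{Dev}. Let $g_1,\dots,g_N$ be independent gamma variables with densities $g^{a_j-1}e^{-g}/\Gamma(a_j)$, and let $A=\sum_ja_j$. Then $t=\sum_jg_j$ is a gamma variable of shape $A$, independent of $b=g/t$. The vector $b$ has the Dirichlet law $\mathrm{Dir}(a_1,\dots,a_N)$, with density $\Gamma(A)\prod_jb_j^{a_j-1}/\Gamma(a_j)$. Consequently
\begin{equation}\label{mom}
\av{b_jb_k}=\frac{\av{g_jg_k}}{\av{t^2}}=\frac{a_ja_k+a_j\delta_{jk}}{A(A+1)} .
\end{equation}

Fix $s_1,\dots,s_N>0$ and put $\sigma=\sum_js_j$. Let $M$ have independent columns, the $j$th with law $\mathrm{Dir}(s_j,\dots,s_j)$. We show that the density of $S(M)$ in the interior of $\mathcal B_N$ is
\begin{equation}\label{main}
\boxed{\;P_{\boldsymbol s}(B)=P^\star_N\,\det(I-X^\T X)\;\prod_{i,j}(1+NX_{ij})^{s_j-1}\;
\Big\langle\prod_i\big(1+N(Xb)_i\big)^{-\sigma}\Big\rangle\;}
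\end{equation}
where the average is taken over $b\sim\mathrm{Dir}(Ns_1,\dots,Ns_N)$, and
\begin{equation}\label{Pstar}
P^\star_N=N^{N^2-1}\,\frac{\Gamma(\sigma)^N}{\Gamma(N\sigma)}\prod_{j=1}^N\frac{\Gamma(Ns_j)}{\Gamma(s_j)^N}.
\end{equation}

Let the entries $G_{ij}$ be independent gamma variables of shapes $s_j$. Normalizing the columns of $G$ gives a copy of $M$, so $S(G)$ and $S(M)$ have the same law. For this $G$ the integrand of~(\ref{PW}) is
\[
\prod_{i,j}\frac{B_{ij}^{s_j-1}}{\Gamma(s_j)}\;\prod_j\beta_j^{Ns_j-1}\;\prod_i\alpha_i^{\sigma-1}e^{-\alpha_i(B\beta)_i}.
\]
Fix $\beta_N=1$. The integral over $\alpha_i$ equals $\Gamma(\sigma)(B\beta)_i^{-\sigma}$, with the same exponent for every row. What remains is homogeneous of degree $-N$ in $\beta$. The usual substitution $\beta=b/b_N$, with $b$ in the simplex and $\ud\beta=b_N^{-N}\ud b$, therefore just replaces $\beta$ by $b$:
\[
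P_{\boldsymbol s}(B)=\Delta(B)\,\Gamma(\sigma)^N\prod_{i,j}\frac{B_{ij}^{s_j-1}}{\Gamma(s_j)}
\int\prod_i(Bb)_i^{-\sigma}\,\prod_jb_j^{Ns_j-1}\,\ud b .
\]
The integral is the average of $\prod_i(Bb)_i^{-\sigma}$ multiplied by $\prod_j\Gamma(Ns_j)/\Gamma(N\sigma)$. Now insert $NB_{ij}=1+NX_{ij}$ and $N(Bb)_i=1+N(Xb)_i$. The powers of $N$ combine to $N^{-1}N^{N^2-N\sigma}N^{N\sigma}=N^{N^2-1}$, which proves~(\ref{main}).

Since $(Bb)_i\geq\min_jB_{ij}$, the function~(\ref{main}) is smooth in the interior of the polytope. Setting $X=0$ shows that $P^\star_N$ is its value at the center.

\subsection{Densities for $N=2$}

As a check, take $N=2$, $B_{11}=\frac12+r$ and $y=b_1-b_2$. Formula~(\ref{main}) becomes
\[
P_{s_1,s_2}(r)=P^\star_2\,(1-4r^2)^{\sigma-1}\av{(1-4r^2y^2)^{-\sigma}} .
\]
For $(s_1,s_2)=(\frac12,\frac12)$ and for $(\frac12,1)$ the variable $|y|$ is uniform on $(0,1)$, and $P_2^\star$ equals $8/\pi^2$ and $1$, respectively. Hence
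\[
P_{1/2,1/2}(r)=\frac{2}{\pi^2r}\ln\frac{1+2r}{1-2r},\qquad P_{1/2,1}(r)=1,
\]
in agreement with~\cite{CSBZ}.

\section{Looking for a flat density for any $N$}

\subsection{Expansion at the center}

For every $N\geq2$ and all $s_1,\dots,s_N>0$ we prove that, as $X\to0$,
\begin{equation}\label{expansion}
\frac{P_{\boldsymbol s}(B)}{P^\star_N}=1+\Big(\frac{N^2}2-1\Big)\|X\|^2
-\frac{\sigma N^3}{2(N\sigma+1)}\sum_{i,j}s_jX_{ij}^2
+\frac{N^3}{2(N\sigma+1)}\sum_i\Big(\sum_js_jX_{ij}\Big)^2+O(\|X\|^3).
\end{equation}
The implied constants in this section may depend on $N$ and on the $s_j$.

If $\sum_iy_i=0$, the series for $\sum_i\ln(1+y_i)$ starts at second order. Therefore
\begin{equation}\label{zero}
\prod_i(1+y_i)^p=1-\frac p2\sum_iy_i^2+\frac p3\sum_iy_i^3+O(|y|^4).
\end{equation}
Every column of $X$ has zero sum, and hence so has $Xb$. Thus~(\ref{zero}) applies to both products in~(\ref{main}), uniformly in $b$ because $|Xb|\leq\|X\|$. The determinant equals $1-\|X\|^2+O(\|X\|^4)$. No factor has a linear term, so the quadratic terms add:
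\[
\frac{P_{\boldsymbol s}(B)}{P^\star_N}=1-\|X\|^2-\frac{N^2}2\sum_{i,j}(s_j-1)X_{ij}^2+\frac{\sigma N^2}2\av{|Xb|^2}+O(\|X\|^3).
\]
By~(\ref{mom}) with $a_j=Ns_j$,
\[
\sigma\av{|Xb|^2}=\frac1{N\sigma+1}\Big[\sum_{i,j}s_jX_{ij}^2+N\sum_i\Big(\sum_js_jX_{ij}\Big)^2\Big].
\]
Substituting this gives~(\ref{expansion}).

\subsection{Choice of the Dirichlet parameters}

Call $P_{\boldsymbol s}$ \emph{flat at the center} if the quadratic term of~(\ref{expansion}) vanishes for all $X$ with zero row and column sums. This happens if and only if
\begin{equation}\label{flat}
N^4s_js_k=(N^2-2)(N\sigma+1)\qquad\text{for all }j\neq k .
\end{equation}

To see this, apply Lagrange's identity
\[
\sigma\sum_js_jx_j^2-\Big(\sum_js_jx_j\Big)^2=\sum_{j<k}s_js_k(x_j-x_k)^2
\]
to each row $x$ of $X$, once as written and once with all weights equal to $1$. The quadratic term becomes the sum over the rows of
\[
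q(x)=\sum_{j<k}\Big[\frac{N^2-2}{2N}-\frac{N^3s_js_k}{2(N\sigma+1)}\Big](x_j-x_k)^2 .
\]
So~(\ref{flat}) is sufficient. Conversely, assume flatness and take $X$ with rows $x,-x,0,\dots,0$. Then $q(x)=0$ for every $x$ with zero sum. Since $q$ depends only on differences, it vanishes identically. The coefficient of $x_jx_k$ now gives~(\ref{flat}).

For $N=2$ the condition is the single equation $8s_1s_2=2s_1+2s_2+1$. For $N\geq3$ it gives $s_js_k=s_js_l$ for distinct $j,k,l$, so all parameters must be equal. For any $N\geq 2$, a common value $s$ satisfies~(\ref{flat}) exactly when $N^4s^2=(N^2-2)(N^2s+1)$. The only positive root is
\begin{equation}\label{sstar}
s^\star=\frac{N^2-2+\sqrt{N^4-4}}{2N^2}=1-\frac1{N^2}-\frac1{N^4}+O(N^{-8}).
\end{equation}
This is the parameter found in~\cite{CSBZ}. Its uniqueness for $N\geq3$ was argued there by counting equations and unknowns.

\section{The central value and the volume of the polytope}

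If all $s_j$ equal $s\in[\frac12,1]$, Stirling's formula turns~(\ref{Pstar}) into
\[
\ln P^\star_N=(N^2-N)\ln N+\big(N-\tfrac12\big)\ln\frac{2\pi}s+N^2\big(s\ln s-s-\ln\Gamma(s)\big)+\frac1{6s}+O(N^{-2}).
\]
The coefficient of $N^2$ in the third term is $-1-\gamma(1-s)+O((1-s)^2)$, where $\gamma$ is Euler's constant. At $s=s^\star$ we obtain
\[
1/P^\star_N=N^{N-N^2}(2\pi)^{1/2-N}\exp\big(N^2+\gamma-\tfrac16+O(1/N)\big).
\]
In~\cite{CSBZ} this number is proposed as a heuristic estimate of $\int_{\mathcal B_N}\ud B$. The true asymptotic volume, due to Canfield and McKay~\cite{CM}, has the same leading form with $\frac13$ in place of $\gamma-\frac16$. We do not claim that local flatness determines the volume.

\section{Concluding remarks}

The proof of~(\ref{expansion}) consists of the Jacobian~(\ref{jac}), a product of gamma integrals, and the elementary expansion~(\ref{zero}). The Jacobian is the change of variables which the delta functions of~\cite{CSBZ} encode. It can be computed without reference to any iteration.

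The saving in the expansion comes from the order of integration. Removing the column scales, as in~\cite{CSBZ}, leaves the product $\prod_jz_j^{-Ns_j}$, whose exponents are in general unequal. Its linear term disappears only after averaging, and the square of that term has to be carried along. Removing the row scales leaves $\prod_i(Bb)_i^{-\sigma}$, a power of the product of the coordinates of a probability vector. This is stationary at $B^\star$ for each $b$ separately.

\section*{Appendix A}

Here we compute the cubic term for equal parameters, and show that for $N\geq3$ no choice of $s_1,\dots,s_N$ makes $P_{\boldsymbol s}$ flat to third order.

Let all $s_j=s$, so that $\sigma=Ns$ and $b\sim\mathrm{Dir}(\sigma,\dots,\sigma)$. By~(\ref{main}) and~(\ref{zero}), the cubic term of $P_{\boldsymbol s}/P^\star_N$ is
\[
\frac{N^3}3\Big[(s-1)\sum_{i,j}X_{ij}^3-\sigma\sum_i\av{(Xb)_i^3}\Big].
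\]
Write $b=g/t$ as in Section~3.1. The variable $(Xg)_i$ has mean zero, so its third moment equals its third cumulant, $2\sigma\sum_jX_{ij}^3$. Dividing by $\av{t^3}=N\sigma(N\sigma+1)(N\sigma+2)$ gives $\av{(Xb)_i^3}$. The cubic term is therefore $-c_3\sum_{i,j}X_{ij}^3$, with
\[
c_3=\frac{N^2}3\Big(N-\sigma+\frac{2\sigma}{(N\sigma+1)(N\sigma+2)}\Big),
\]
as in~\cite[App.~C]{CSBZ}.

For $N\geq3$, flatness to second order forces $s_j=s^\star<1$ for all $j$, and then $c_3>0$. The cubic form itself is not zero: for $X=\varepsilon ww^\T$ with $w=(2,-1,-1,0,\dots,0)^\T$ it equals $36\varepsilon^3$. The restriction $N\geq3$ is needed, since $P_{1/2,1}$ is constant on $\mathcal B_2$.

\end{document}
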